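# THE HORIZON LAW: HOW LONG A ReLU NETWORK FOLLOWS ITS LINEARISATION AND WHAT ENDS THE AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network's linearisation forecasts its loss curve, and the forecast lasts for a time called the horizon. We determine the horizon of two-layer ReLU networks, up to logarithms, jointly in the width $m$ and the output scale $\alpha$. Both layers are trained by gradient flow on the $d$-sphere, against a random target of smoothness $s<(d+1)/2$. The horizon is
$$\min\{m^{1/d},\ \alpha^{2/(d+3-2s)}\}^{\,d+1}.$$
Under neural tangent scaling with $s\ge 3/2$ it is superlinear in the width. The forecast then holds until the loss is within logarithms of the best that any network of that width can reach. Training therefore attains the optimal approximation rate and obeys the two-sided scaling law $t^{-2s/(d+1)}+m^{-2s/d}$. Under maximal-update scaling the horizon stops growing with width. Past it the network stalls, and for $s>(d-1)/2$ feature learning makes the time exponent strictly worse. Finally, one network can have polynomially different horizons on two targets with exactly the same rate measure.

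## 1 INTRODUCTION

A wide ReLU network can follow its linearisation until it has almost nothing left to learn. *The Rate Measure* (Anonymous, 2027) forecasts loss curves from the tangent kernel and measures how long the forecast survives. In its experiments the horizon grows with size under standard parameterisation, fails to grow under maximal-update parameterisation ($\mu$P), and shrinks when the targets are scaled up. Its theory does not give the horizon of any network. One of its bounds assumes an eigenbasis that never rotates, and the other can grow exponentially with the depth of the descent.

We compute the horizon for a nonlinear network, with matching upper and lower bounds. All three trends follow from one formula. The forecast ends when the network runs out of neurons or runs out of mass to rearrange, whichever comes first.

**Setting and terms.** Inputs are uniform on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, with $d\ge2$. Norms refer to the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. With $\sigma(u)=\max(u,0)$, the network, its residual and its training are
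$$f(x)=\frac{\alpha}{m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x),\qquad r=f-y,\qquad L=\|r\|^2,\qquad (\dot a,\dot w)=-\frac{m}{2\alpha^2}\nabla L. \tag{1}$$
At initialisation $m/2$ independent uniform points of $\mathbb S$ are each used twice, with $a_i=1$ and $a_i=-1$. Thus $f_0=0$. We take $\alpha\ge1$. *Neural tangent (NTK) scaling* is $\alpha=\sqrt m$, and *$\mu$P* holds $\alpha$ fixed. Multiplying the target by $c$ is equivalent to dividing $\alpha$ by $c$.

A *random target of smoothness $s$* is
$$y=\sum_{\ell\text{ even}}c_\ell\sum_j\xi_{\ell j}Y_{\ell j},\qquad c_\ell\asymp(1+\ell)^{-s-d/2},\qquad 0<s<\tfrac{d+1}{2}. \tag{2}$$
The $Y_{\ell j}$ are orthonormal spherical harmonics. The $\xi_{\ell j}$ are independent, and are either all standard Gaussian or all uniform signs. Targets are even because (1) contains no odd harmonic above degree one. The range of $s$ describes *hard* tasks, whose forecast decays more slowly than $1/t$.

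Let $G$ be the infinite-width tangent operator. The *forecast* is $\hat r_t=e^{-tG}r_0$, with loss $L_{\rm pred}=\|\hat r_t\|^2$. The rates are $R=-\dot L/L$ and $R_{\rm pred}=-\dot L_{\rm pred}/L_{\rm pred}$. Fix any tolerance $A>1$. The *level horizon* $H_L$ is the first time $L/L_{\rm pred}$ leaves $[1/A,A]$. The *rate horizon* $H_R$ is the first time $R/R_{\rm pred}$ does. Put
$$\beta=\frac{2s}{d+1},\qquad \nu=\frac{d+3}{2}-s,\qquad N_*=\min\{m^{1/d},\ \alpha^{1/\nu}\}.$$
Constants may depend on $d$, $s$, $A$ and the target, but never on $m$, $\alpha$ or $t$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log N_*$.

**Contributions.** **The horizon** (§3). Both horizons are $\tilde\Theta(N_*^{d+1})$ (Theorem 1). Under NTK scaling with $s\ge3/2$, the forecast governs all but a vanishing share of the descent, and training reaches the optimal approximation rate (Corollary 2). For $d\ge3$ and ordinary unpaired initialisation, the horizon is superlinear on every smooth even target (Proposition 3).

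**Expiry** (§4). The forecast fails while the kernel's relative Frobenius drift tends to zero, and the network then falls polynomially behind it (Theorem 4). The rate measure does not determine the horizon, even given the whole network (Theorem 5).

**A bound in the spread of the neurons** (§5). The forecast survives while the neurons remain evenly spread at the wavelength being learned. A sup-norm estimate on the nonlinear flow shows for how long they do (Theorem 6).

**Related work.** Chizat et al. (2019) introduced the scale $\alpha$. For models with a Lipschitz Jacobian, Boix-Adserà & Littwin (2023) bound the linearisation error by $O(t/\alpha)$, which is tight over that class. Under NTK scaling this covers $t\ll\sqrt m$. They leave open both ReLU networks and later times. Nguyen & Mücke (2023) treat smooth activations and finite samples, and obtain a one-sided bound on hard tasks for $t$ up to about $m^{1/(3-2\beta)}$. These windows are sublinear in $m$. Ours reaches $m^{1+1/d}$, controls the relative error of both loss and rate, and has a matching upper bound.

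Best approximation rates of shallow networks are known (Maiorov, 1999; Bach, 2017; Yang & Zhou, 2023). Gentile & Welper (2022) and Welper (2024) prove rates for trained networks that fall polynomially short of best approximation. Joint laws in time and size are known for linear models (Lin et al., 2024; Paquette et al., 2024) and for teachers with orthogonal neurons (Ren et al., 2025). Velikanov & Yarotsky (2021) derive the time exponents of linearised ReLU networks. Chizat et al. (2026) prove local polynomial rates at infinite width for much smoother targets. In linear networks, feature learning improves the exponent on hard tasks (Bordelon et al., 2025; Watanabe et al., 2026). Theorem 4 shows that in ReLU networks it can do the reverse.

We borrow three ideas. Our quadrature estimate is of Marcinkiewicz–Zygmund type (Mhaskar et al., 2001). Our width obstruction follows the pseudo-dimension method of Maiorov & Ratsaby (1999). Deducing slow training from slow growth of the weights is due to Wojtowytsch & E (2020). The main new step is the sup-norm estimate, which shows that nothing goes wrong before these two obstructions are met.

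## 2 The rate measure and the neurons behind it

The flow conserves $a_i^2-|w_i|^2=0$. Write $w_i=b_i\omega_i$ and $a_i=\varsigma_ib_i$, with $\omega_i\in\mathbb S$ and $\varsigma_i=\pm1$. Let $\nabla$ now denote the spherical gradient, and define
$$Sq(\omega)=\int q(x)\,\sigma(\omega\cdot x)\,dx,\qquad Fq=(\sqrt2\,Sq,\ \nabla Sq).$$
The map $w\mapsto\sigma(w\cdot x)$ is $C^1$ into $L^2$ away from $w=0$. Hence $F$ maps $L^2$ boundedly into continuous vector fields. The flow (1) reads
$$\frac{d}{dt}\log b_i=-\frac{\varsigma_i}{\alpha}Sr(\omega_i),\qquad \dot\omega_i=-\frac{\varsigma_i}{\alpha}\nabla Sr(\omega_i). \tag{3}$$
The right sides are continuous, and bounded along the flow because $L$ decreases. Solutions therefore exist for all time. Our results hold for every solution.

Differentiating $\langle q,f\rangle=\frac\alpha m\sum_i\varsigma_ib_i^2Sq(\omega_i)$ gives the exact equation $\dot r=-G_tr$, where
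$$\langle q,G_tq'\rangle=\frac1m\sum_ib_i^2\,Fq(\omega_i)\cdot Fq'(\omega_i),\qquad \langle q,Gq'\rangle=\int Fq\cdot Fq'. \tag{4}$$
The moving kernel is thus a quadrature rule for $G$, with the neurons as its nodes.

The operator $G$ acts on degree $\ell$ by a scalar $\lambda_\ell$, of order $(1+\ell)^{-(d+1)}$ for even $\ell$. Let $\Pi_\ell$ be the projection onto that degree. The *rate measure* $\rho$ puts weight $\|\Pi_\ell r_0\|^2$ at $\lambda_\ell$, and
$$L_{\rm pred}(t)=\int e^{-2\lambda t}\,d\rho(\lambda)\asymp(1+t)^{-\beta}.$$

The law has a short heuristic. At time $N^{d+1}$ the network is learning degree $N$, so the rule (4) must resolve wavelength $1/N$. That takes $N^d$ nodes. By then a typical node has moved by $N^{\nu-1}/\alpha$, which is less than a wavelength when $N^\nu<\alpha$. The two conditions together say $N<N_*$.

## 3 The horizon

**Theorem 1** (The horizon law, proved in App. C)**.** *For almost every random target of smoothness $s$, the following hold with probability tending to one over the initialisation as $N_*\to\infty$.*

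*(i) Both $H_L$ and $H_R$ are $\tilde\Theta(N_*^{d+1})$.*

*(ii) Uniformly over $0\le t\le N_*^{d+3}$,*
$$L(t)=\tilde\Theta\big((1+t)^{-2s/(d+1)}+m^{-2s/d}+\alpha^{-2s/\nu}\big).$$
*If $\alpha\ge m^{\nu/d}$, this holds uniformly over all $t\ge0$.*

Table 1: The regimes of Theorem 1, up to logarithms.

| scaling | horizon | loss at the horizon | what runs out |
|---|---|---|---|
| NTK, $s\ge3/2$ | $m^{(d+1)/d}$ | $m^{-2s/d}$ | neurons |
| NTK, $s<3/2$ | $m^{(d+1)/(d+3-2s)}$ | $m^{-2s/(d+3-2s)}$ | mass |
| $\mu$P, large $\alpha$, any $m\ge\alpha^{d/\nu}$ | $\alpha^{(d+1)/\nu}$ | $\alpha^{-2s/\nu}$ | mass |

Where mass is the constraint, multiplying the target by $c$ divides the horizon by $c^{(d+1)/\nu}$, up to logarithms.

**Corollary 2** (The forecast governs the whole descent, proved in App. C)**.** *In Theorem 1 let $\alpha=\sqrt m$ and $s\ge3/2$. Then*
$$L(t)=\tilde\Theta\big((1+t)^{-2s/(d+1)}+m^{-2s/d}\big)\qquad\text{for all }t\ge0.$$
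*At either horizon $H$, the loss is within a power of $\log m$ of its infimum over all networks of width $m$. Moreover*
$$\frac{\log(L(0)/L(H))}{\log(L(0)/L(\infty))}=1-O\Big(\frac{\log\log m}{\log m}\Big).$$

For a budget $\mathcal C=mt$, the best choice is therefore $m\approx\mathcal C^{d/(2d+1)}$ and $t\approx\mathcal C^{(d+1)/(2d+1)}$. Up to logarithms, the budget-optimal run stops at the horizon.

A superlinear horizon requires neither a random target nor paired neurons.

**Proposition 3** (Ordinary initialisation, proved in App. B)**.** *Let $d\ge3$ and $\alpha=\sqrt m$. Draw all $w_i\in\mathbb S$ and $a_i=\pm1$ independently and uniformly. Let $y$ be any even $C^\infty$ function, and fix $\eta>0$. For large $m$, with probability at least $1-\eta$, both horizons are at least $(m^{1/d}/\log^3m)^{d+1}$. Up to that time $L(t)\asymp(1+t)^{-3/(d+1)}$, with constants depending on $\eta$.*

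Anonymous (2027) takes the forecast from the finite-width operator $G_0$. By Theorem 6 that forecast agrees with ours until time $m^{(d+1)/d}$, up to logarithms. All our lower bounds on the horizon therefore hold for it. The upper bounds do too whenever $\alpha^{1/\nu}\le m^{1/d}/\log^Cm$ for a large enough $C$.

## 4 Expiry, and what the rate measure misses

### 4.1 PAST THE HORIZON THE NETWORK FALLS BEHIND

The runs in Anonymous (2027) mostly outpace their linearisation once they leave it. On random targets the opposite happens. Let $\delta(t)=\|G_t-G_0\|_F/\|G_0\|_F$ be the relative drift in Frobenius (Hilbert–Schmidt) norm.

**Theorem 4** (Small drift, and a worse exponent, proved in App. C)**.** *The following hold for almost every random target of smoothness $s$.*

*(i) With probability tending to one as $N_*\to\infty$, $\delta(t)=\tilde O(N_*^{-1/4})$ for all $t\le N_*^{d+2}$. At the end of that window, $L/L_{\rm pred}=\tilde\Theta(N_*^{\beta})$.*

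*(ii) Let $s>(d-1)/2$, so that $\beta^\dagger=4s/(d+3+2s)$ is less than $\beta$. Fix $\alpha$ and $\beta'\in(\beta^\dagger,\beta)$. There is $t_0$, independent of the width and the initial directions, such that*
$$\max_{\tau\le t}\frac{L(\tau)}{L_{\rm pred}(\tau)}\ge t^{\beta-\beta'}\qquad\text{for all }t\ge t_0.$$

For $m\ge t$ and large $t$, the network's own linearisation tracks $L_{\rm pred}$ on $[0,t]$ with high probability (Theorem 6). The gap in (ii) is then caused entirely by the motion of the features.

### 4.2 ONE RATE MEASURE, TWO HORIZONS

The impossibility theorem of Anonymous (2027) varies the model while fixing its linearisation. We fix the model and vary the target.

**Theorem 5** (The rate measure does not fix the horizon, proved in App. C)**.** *Suppose $s+d/2$ is not an odd integer. There are an explicit target $y^\sharp$ and a random target $y$ of smoothness $s$ that have identical rate measures and the following property. For almost every $y$, as $\alpha\to\infty$ with $m\ge\alpha^{d/\nu}$, with probability tending to one,*
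$$H_L(y)=\tilde\Theta\big(\alpha^{(d+1)/\nu}\big),\qquad H_L(y^\sharp)=\tilde\Theta\big(\alpha^{(d+1)/(\nu+1/2)}\big).$$

The target $y^\sharp$ draws on the neurons near one equator and exhausts them early. The rate measure records how much must be learned at each degree, but not which neurons must learn it.

## 5 A bound in the spread of the neurons

Fix a smooth non-increasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. The letter $M$ ranges over $1,2,4,\dots$. Let $\Delta_1$ multiply degree $\ell$ by $\chi(\ell)$. For $M\ge2$, let $\Delta_M$ multiply it by $\chi(\ell/M)-\chi(2\ell/M)$. An even target has *type $(s,\mu)$* if, for some $K$ and all $M$,
$$K^{-1}M^{-s}\le\|\Delta_My\|\le KM^{-s},\qquad \|\Delta_MSy\|_\infty\le KM^{\mu-d-3}\sqrt{\log 2M}. \tag{5}$$
The first condition concerns only the rate measure. The second limits the demand on any one neuron. Random targets have type $(s,\nu)$, and $y^\sharp$ has type $(s,\nu+\frac12)$.

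**Theorem 6** (The forecast bound, proved in App. B)**.** *Let $y$ have type $(s,\mu)$ with $1<\mu<d+1$, and fix $\eta>0$. There is $C$ such that the following holds whenever $N\ge3$,*
$$m\ge CN^d\log^{d+3}N\qquad\text{and}\qquad\alpha\ge CN^\mu\log^{3/2}N.$$
*With probability at least $1-1/N$, for all $t\le N^{d+1}$,*
$$\|r_t-\hat r_t\|\le\eta\|\hat r_t\|,\qquad |R(t)/R_{\rm pred}(t)-1|\le\eta.$$
*The linearised network $\dot r=-G_0r$ satisfies the same bounds with no condition on $\alpha$.*

An $L^2$ estimate controls the average neuron, whereas the rule (4) must be accurate everywhere. Converting the first into the second by a Sobolev embedding loses a factor $N^{d/2}$. The proof avoids this loss by running one estimate in $L^2$ and $L^\infty$ together. Evenly spread neurons keep the force field $Fr_t$ close to its forecast in sup norm, and that field in turn keeps the neurons evenly spread.

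## 6 Conclusion

The horizon of a two-layer ReLU network on a random hard target is set by the first resource it exhausts. Under NTK scaling and moderate smoothness that resource is the number of neurons. The linearisation then describes essentially all the learning the architecture can do. Under $\mu$P it is mass, which added width does not supply. Neither the rate measure nor a fixed threshold on the Frobenius drift locates that moment. App. D states the limits of these claims.

## A THE ESTIMATES THE PROOFS REST ON

Write $\Lambda_M=M^{-(d+1)}$ and $[z]=\max(1,z)$. Let $Z_\ell(\omega\cdot x)$ be the kernel of $\Pi_\ell$, and let $n_\ell\asymp(1+\ell)^{d-1}$ be its rank. Then $\sum_jY_{\ell j}(\omega)^2=\|Z_\ell(\omega\,\cdot\,)\|^2=n_\ell$. We use three published facts.

**(F1) Multipliers** (Rubin, 2015, on the cosine transform). Let $k>0$ not be an even integer. Then $|\omega\cdot x|^k=\sum_{\ell\text{ even}}h_\ell Z_\ell(\omega\cdot x)$, where
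$$h_\ell=c_{d,k}(-1)^{\ell/2}\,\frac{\Gamma(\frac{\ell-k}2)}{\Gamma(\frac{\ell+d+1+k}2)},\qquad c_{d,k}\ne0.$$
In particular $|h_\ell|\asymp(1+\ell)^{-k-(d+1)/2}$.

**(F2) Localisation** (Dai & Xu, 2013, §2.6). Let $g$ be smooth on $[0,\infty)$, constant near $0$ and zero on $[2,\infty)$. For every $j$, the kernel $\Psi=\sum_\ell g(\ell/M)Z_\ell$ satisfies
$$|\Psi(\omega,x)|+M^{-1}|\nabla_\omega\Psi(\omega,x)|\le CM^d\big(1+M\operatorname{dist}(\omega,x)\big)^{-j}.$$
Here $C\le C_{d,j}\|g\|_{C^J}$ for some $J=J(d,j)$.

**(F3) Entropy.** Two-layer ReLU networks of width $m$ have pseudo-dimension at most $V=C_d\,m\log m$ (Bartlett et al., 2019). Clipping their values to $[-m,m]$ does not increase it. For $0<\zeta\le1$, the clipped class is then covered by $(Cm/\zeta)^{2V}$ balls of $L^2$ radius $\zeta$ (Haussler, 1995).

Since $\sigma(u)=(u+|u|)/2$, (F1) shows that $S$ acts on degree $\ell$ by a scalar $\sigma_\ell$. It vanishes for odd $\ell\ge3$, and otherwise $|\sigma_\ell|\asymp(1+\ell)^{-(d+3)/2}$. By (4), $\lambda_\ell=\sigma_\ell^2(2+\ell(\ell+d-1))$. Let $\mathcal H$ be the closed span of the degrees with $\sigma_\ell\ne0$. Networks and targets lie in $\mathcal H$, and
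$$\|\Delta_Mq\|\asymp M^{(d+3)/2}\|\Delta_MSq\|\qquad(q\in\mathcal H). \tag{6}$$

Given $\epsilon>0$, define $\operatorname{osc}U(\omega)=\sup\{|U(\omega')-U(\omega)|:\operatorname{dist}(\omega,\omega')\le3\epsilon\}$.

**Lemma 7** (Block estimates)**.** *Let $1\le p\le\infty$ and $t\ge0$.*

*(a) For $q\in\mathcal H$ and continuous $\phi$,*
$$\|e^{-tG}\Delta_Mq\|_p\le Ce^{-c\Lambda_Mt}\|\Delta_Mq\|_p,\qquad \|S^2e^{-tG}\Delta_M\phi\|_p\le CM^{-d-3}e^{-c\Lambda_Mt}\|\phi\|_p.$$

*(b) A polynomial $P$ of degree at most $2M$ satisfies $\|\nabla P\|_p\le CM\|P\|_p$ and*
$$\|\operatorname{osc}P\|_p\le C\|P\|_p\cdot\begin{cases}\epsilon M,&\epsilon M\le1,\\(\epsilon M)^{d/p},&\epsilon M>1.\end{cases}$$

*Proof.* (a) For $M\le8$ the claims concern a fixed finite-dimensional subspace of $\mathcal H$, on which $G$ is positive definite. Let $M\ge16$. Extend $\sigma_\ell^2$ and $\lambda_\ell$ from even to real $\ell\ge4$ by the formula in (F1). By Stirling's formula, $u\mapsto M^{d+3}\sigma_{Mu}^2$ and $u\mapsto M^{d+1}\lambda_{Mu}$ are bounded below by a positive constant on $[\frac14,4]$. Each of their derivatives is bounded there, uniformly in $M$.

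Every derivative of $u\mapsto e^{-t\lambda_{Mu}}$ is therefore $O(e^{-c\Lambda_Mt})$ on that interval. Multiply by a smooth cutoff that is supported in $[\frac14,4]$ and equals one on $[\frac12,2]$. Then (F2), at scale $2M$, and Young's inequality give the first bound. For the second, first project $\phi$ onto even functions, which does not increase its norm. Then apply the same argument with the extra factor $\sigma_{Mu}^2(\chi(u)-\chi(2u))$.

(b) Write $P(\omega)=\int\Psi(\omega,x)P(x)\,dx$ with $\Psi=\sum_\ell\chi(\ell/2M)Z_\ell$. Put $\Omega=M^d(1+M\operatorname{dist})^{-d-1}$, whose integral in either variable is bounded. By (F2), $|\nabla P|\le CM\int\Omega|P|$. If $\epsilon M\le1$, then also $\operatorname{osc}P\le C\epsilon M\int\Omega|P|$. Young's inequality gives both bounds.

Let $\epsilon M>1$. The case $p=\infty$ is trivial. Otherwise Jensen's inequality gives $|P(\omega')|^p\le C\int\Omega(\omega',x)|P(x)|^p\,dx$. The claim follows from
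$$\int\sup_{\operatorname{dist}(\omega',\omega)\le3\epsilon}\Omega(\omega',x)\,d\omega\le C(\epsilon M)^d.\qquad\square$$

**Lemma 8** (Random targets)**.** *A random target of smoothness $s$ is almost surely bounded and of type $(s,\nu)$.*

*Proof.* Let $P=\sum_j\xi_jP_j$, where the $P_j$ have degree at most $2M$ and $\sum_jP_j^2\le v^2$ everywhere. By Lemma 7(b), $\|P\|_\infty$ is at most twice the maximum of $|P|$ on a net of $CM^d$ points. The sub-Gaussian tail bound gives
$$\Pr\big(\|P\|_\infty>Kv\sqrt{\log2M}\big)\le CM^d(2M)^{-K^2/8}. \tag{7}$$
The sum of the right side over $M$ tends to zero as $K\to\infty$.

Apply (7) to $\Delta_MSy$ with $v=CM^{-s-(d+3)/2}=CM^{\nu-d-3}$. This gives the second condition of (5). Applied to $\Delta_My$ with $v=CM^{-s}$, it gives boundedness. Finally, $\|\Delta_My\|^2$ is almost surely positive, with mean $\asymp M^{-2s}$ and variance $O(M^{-4s-d})$. Chebyshev's inequality and Borel–Cantelli give the first condition of (5). □

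## B THE FORECAST BOUND, PROVED

We repeatedly use that, for $\gamma>0$,
$$\sum_Me^{-c\Lambda_Mt}\Lambda_M^{\gamma}\le C(1+t)^{-\gamma}. \tag{8}$$
Put $N_t=(1+t)^{1/(d+1)}$. For a target of type $(s,\mu)$,
$$\|\hat r_t\|^2\asymp(1+t)^{-\beta},\qquad -\tfrac12\dot L_{\rm pred}=\|F\hat r_t\|^2\asymp(1+t)^{-1-\beta}. \tag{9}$$
The upper bounds follow from (5) and (8). The lower bounds follow from any one block with $M\asymp N_t$.

*Proof of Theorem 6.* Let $\theta_0\in(0,1)$ be a small constant, and set
$$T=N^{d+1},\qquad\theta=\theta_0/\log N,\qquad\epsilon=\theta/N.$$
Constants within the proof are independent of $\theta_0$. The constant in the theorem's hypotheses is chosen after $\theta_0$. Let $p\in\{2,\infty\}$, with dual exponent $p'$, and define
$$|||U|||_p=\|U\|_p+\theta^{-1}\|\operatorname{osc}U\|_p .$$
By Lemma 7(b), a polynomial field of degree at most $2M$ has $|||U|||_p\le C\kappa_p(M)\|U\|_p$, and likewise for $p'$. Here $\kappa_p(M)=[M/N]$ if $\epsilon M\le1$, and $\kappa_p(M)=\theta^{-1}(\epsilon M)^{d/p}$ otherwise. Since $d\ge2$,
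$$\kappa_p(M)\,\kappa_{p'}(M)\le[M/N]^d,\qquad\kappa_2(M)\le[M/N]^{d/2},\qquad\kappa_\infty(M)\le[M/N]. \tag{10}$$
The field $F\Delta_Mq$ has degree at most $2M$, and $\sum_MF\Delta_Mq$ converges uniformly to $Fq$. Hence
$$|||Fq|||_p\le C\sum_M\kappa_p(M)\,M\,\|\Delta_MSq\|_p. \tag{11}$$

**Step 1: the neurons as a quadrature rule.** Partition $\mathbb S$ into the Voronoi cells $Q$ of a maximal $\epsilon$-separated set. Each has diameter at most $2\epsilon$ and measure $|Q|\ge c\epsilon^d$. Let $m_Q$ count the neurons that start in $Q$. By the Chernoff bound, $|m_Q/(m|Q|)-1|\le\theta$ for every $Q$, except with probability at most
$$C\epsilon^{-d}\exp(-cm\epsilon^d\theta^2)\le1/N.$$
We work on this event, and the rest of the proof is deterministic.

Let $t_1\le T$ be the largest time such that, throughout $[0,t_1]$, every neuron has $\operatorname{dist}(\omega_i(t),\omega_i(0))\le\epsilon$ and $|\log b_i|\le\epsilon$. For continuous fields $U,V$ put
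$$\mathcal E_t(U,V)=\frac1m\sum_ib_i^2\,U(\omega_i)\cdot V(\omega_i)-\int U\cdot V.$$
Suppose $t\le t_1$, neuron $i$ started in $Q$, and $\omega\in Q$. Then $\operatorname{dist}(\omega_i,\omega)\le3\epsilon$ and $b_i^2m_Q/(m|Q|)=1+O(\theta)$. So
$$\Big|\frac{m_Q\,b_i^2}{m|Q|}(U\cdot V)(\omega_i)-(U\cdot V)(\omega)\Big|\le C\theta\Big(|U|+\frac{\operatorname{osc}U}{\theta}\Big)(\omega)\,\Big(|V|+\frac{\operatorname{osc}V}{\theta}\Big)(\omega).$$
Average over these neurons, integrate over $Q$, sum over cells and apply Hölder's inequality. This gives
$$|\mathcal E_t(U,V)|\le C\theta\,|||U|||_{p'}\,|||V|||_p\qquad(t\le t_1). \tag{12}$$

**Step 2: the forecast's force field.** Set
$$\gamma_2=\frac{1+\beta}2,\qquad\gamma_\infty=\frac{d+2-\mu}{d+1},\qquad B_2=1,\qquad B_\infty=\sqrt{\log N}.$$
Both exponents lie in $(0,1)$. By (5) and (6),
$$M\|\Delta_MSr_0\|_2\le C\Lambda_M^{\gamma_2},\qquad M\|\Delta_MSr_0\|_\infty\le C\Lambda_M^{\gamma_\infty}\sqrt{\log2M}.$$
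Insert these and Lemma 7(a) into (11). By (8), the blocks $M\le N$ contribute at most $CB_p(1+t)^{-\gamma_p}$. By (10), the blocks $M>N$ contribute at most $CB_pT^{-\gamma_p}$, because $(d+1)\gamma_2>d/2$ and $(d+1)\gamma_\infty>1$. Thus
$$|||F\hat r_t|||_p\le CB_p(1+t)^{-\gamma_p}\qquad(t\le T). \tag{13}$$

**Step 3: the true force field.** Let $X_p=\sup_{t\le t_1}(1+t)^{\gamma_p}|||Fr_t|||_p$. It is finite because $F$ is bounded into continuous fields. Duhamel's formula and (4) give, for every $q\in L^2$,
$$\langle r_t-\hat r_t,q\rangle=-\int_0^t\mathcal E_\tau\big(Fe^{-(t-\tau)G}q,\ Fr_\tau\big)\,d\tau.$$
Take $q=\Delta_MS\phi$, with $\phi$ continuous and $\|\phi\|_{p'}\le1$. By Lemma 7,
$$|||Fe^{-uG}q|||_{p'}\le C\kappa_{p'}(M)\,M^{-d-2}e^{-c\Lambda_Mu}.$$
Apply (12) and take the supremum over $\phi$. For $t\le t_1$,
$$
\begin{aligned}
M\|\Delta_MS(r_t-\hat r_t)\|_p&\le C\theta\kappa_{p'}(M)X_p\int_0^t\Lambda_Me^{-c\Lambda_M(t-\tau)}(1+\tau)^{-\gamma_p}\,d\tau\\
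&\le C\theta\kappa_{p'}(M)X_p(1+t)^{-\gamma_p}\min(1,\Lambda_Mt).
\end{aligned}\tag{14}
$$
For the second line, split the integral at $t/2$ and use $\int_0^t(1+\tau)^{-\gamma}d\tau\le t(1+t)^{-\gamma}/(1-\gamma)$.

Since $t\le N^{d+1}$, (10) gives
$$\sum_M\kappa_p(M)\kappa_{p'}(M)\min(1,\Lambda_Mt)\le\sum_M[M/N]^{-1}\le C\log N.$$
So (11) and (14) yield
$$|||F(r_t-\hat r_t)|||_p\le C\theta_0X_p(1+t)^{-\gamma_p}. \tag{15}$$
With (13), this gives $X_p\le CB_p+C\theta_0X_p$. For small $\theta_0$ we conclude that $X_2\le C$ and $X_\infty\le C\sqrt{\log N}$.

**Step 4: the neurons stay spread.** By (3), on $[0,t_1]$ each $\omega_i$ and each $\log b_i$ moves by at most
$$\frac{X_\infty}{\alpha}\int_0^T(1+\tau)^{-\gamma_\infty}d\tau\le\frac{CN^{\mu-1}\sqrt{\log N}}{\alpha}.$$
The hypothesis on $\alpha$ makes this at most $\epsilon/2$. By continuity, $t_1=T$.

**Step 5: loss and rate.** Use (6), (14) with $p=2$, (10), and $N_t\le2N$:
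$$\|r_t-\hat r_t\|\le C\theta(1+t)^{-\gamma_2}\sum_MM^{(d+1)/2}\,[M/N_t]^{d/2-(d+1)}.$$
The terms grow geometrically up to $N_t$ and then decay like $M^{-1/2}$. The sum is $O((1+t)^{1/2})$. By (9), $\|r_t-\hat r_t\|\le C\theta\|\hat r_t\|$. Next, by (12), (15) and (9),
$$-\tfrac12\dot L=\|Fr_t\|^2+\mathcal E_t(Fr_t,Fr_t)=(1+O(\theta_0))\,\|F\hat r_t\|^2.$$
Taking $\theta_0$ small in terms of $\eta$ proves both bounds. For the linearised network, replace $\mathcal E_t$ by $\mathcal E_0$, set $t_1=T$ and omit Step 4. □

*Proof of Proposition 3.* We run the preceding proof with $r_0=f_0-y$, $s=3/2$, $\mu=d/2$ and $N=m^{1/d}/\log^3m$. The hypotheses on $m$ and $\alpha$ hold for large $m$. The initial residual enters that proof only through (9) and (13), so it suffices to verify these. The blocks of $y$ decay faster than any power of $M$.

Let $\Psi_M$ be the kernel of $\Delta_M^2S^2$. Then $\|\Delta_Mf_0\|^2=\frac1m\sum_{i,j}a_ia_j\Psi_M(\omega_i,\omega_j)$. Its mean is $\Psi_M(\omega,\omega)\asymp M^{-3}$. Its variance is at most $2\|\Psi_M(\omega,\cdot)\|^2\le CM^{-6-d}$. By Chebyshev's inequality there are $K$ and $M_0$, depending on $\eta$, such that with probability $1-\eta/3$ we have $\|\Delta_Mr_0\|\le KM^{-3/2}$ for all $M$ and $\|\Delta_Mr_0\|\ge K^{-1}M^{-3/2}$ for $M\ge M_0$. This gives (9), and (13) for $p=2$.

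Now condition on directions in the event of Step 1. Let $P_\omega$ be the kernel of $\Delta_MS^2$ at $\omega$, so that $\Delta_MSf_0(\omega)=m^{-1/2}\sum_ia_iP_\omega(\omega_i)$. The cell counts and Lemma 7(b) give
$$\frac1m\sum_iP_\omega(\omega_i)^2\le2\big\||P_\omega|+\operatorname{osc}P_\omega\big\|^2\le CM^{-d-6}[\epsilon M]^d.$$
By (7), for large $K$ and with probability $1-\eta/3$, $r_0$ satisfies the second condition of (5) up to an extra factor $[\epsilon M]^{d/2}$. This factor affects only the blocks $M>1/\epsilon$, where $\kappa_\infty=1/\theta$. They contribute to (13) at most
$$C\theta^{-1}\epsilon^{d/2}\sum_{M>1/\epsilon}M^{-2}\sqrt{\log2M}\le CN^{-d/2-2}\sqrt{\log N}=CB_\infty T^{-\gamma_\infty}.\qquad\square$$

## C THE TWO OBSTRUCTIONS AND THE NUMBERED RESULTS, PROVED

**Lemma 9** (Running out of neurons)**.** *For almost every random target and all large $m$, every network $g$ of width $m$, with any weights, has $\|g-y\|^2\ge c(m\log^2m)^{-2s/d}$.*

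*Proof.* Fix $g\in L^2$. There are $\asymp M^d$ harmonics of even degree in $[M,2M]$. For each, independently and with probability at least $\frac12$, we have $|c_\ell\xi_{\ell j}-\langle g,Y_{\ell j}\rangle|\ge c_\ell/2$. Hoeffding's inequality gives $\Pr(\|y-g\|\le2\zeta)\le e^{-cM^d}$, where $\zeta=c_1M^{-s}$ and $c_1$ is small.

Take the least $M$ with $M^d\ge C_1m\log^2m$. For large $m$, (F3) covers the clipped networks by $\exp(Cm\log^2m)$ balls of radius $\zeta$, with $C$ independent of $C_1$. For large $C_1$, the probability that some clipped network lies within $\zeta$ of $y$ is therefore at most $e^{-m}$. By Borel–Cantelli this happens for only finitely many $m$. Once $m\ge\|y\|_\infty$, clipping cannot increase the error, so the bound holds for all networks. □

Let $v_i=|w_i(t)-w_i(0)|$ and $D(t)=\alpha^{-1}\int_0^t(-\dot L)^{1/2}\,d\tau$.

**Lemma 10** (Running out of mass)**.**

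*(a) $\frac1m\sum_iv_i^2\le D^2$ and $\frac1m\sum_ib_i^2\le(1+D)^2$.*

*(b) For $t'\le t$, $D(t)-D(t')\le\alpha^{-1}\sqrt{(t-t')L(t')}$. If $L(\tau)\le B(1+\tau)^{-\beta}$ on $[0,t]$, then $D(t)^2\le CB(1+t)^{1-\beta}/\alpha^2$.*

*(c) If $L\le\frac14\|\Delta_My\|^2$, then $\frac\alpha m\sum_ib_i^2\,|\Delta_MSy(\omega_i)|\ge\frac12\|\Delta_My\|^2$.*

*(d) If $y$ has type $(s,\nu)$ and $W=2+\alpha(1+D)^2$, then $L\ge c\,(W\sqrt{\log W})^{-2s/\nu}$.*

*Proof.* (a) By (1), $\frac1m\sum_i|\dot w_i|^2\le-\dot L/\alpha^2$. Apply Minkowski's inequality and $b_i\le1+v_i$.

(b) The first claim is Cauchy–Schwarz. Apply it on $[0,1],[1,2],[2,4],\dots$ and sum, using $\beta<1$.

(c) The multiplier of $\Delta_M$ lies in $[0,1]$, so $\langle y,\Delta_My\rangle\ge\|\Delta_My\|^2$. Hence $\langle f,\Delta_My\rangle\ge\frac12\|\Delta_My\|^2$. The left side equals $\frac\alpha m\sum_i\varsigma_ib_i^2\Delta_MSy(\omega_i)$.

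(d) Since $2\nu=d+3-2s$, the conclusion of (c), with (a) and (5), implies $W\sqrt{\log2M}\ge cM^\nu$. This fails for the least $M\ge C_1(W\sqrt{\log W})^{1/\nu}$ when $C_1$ is large. For that $M$ we therefore have $L>\frac14\|\Delta_My\|^2\ge cM^{-2s}$. □

*Proof of Theorem 1.* Fix a target satisfying Lemmas 8 and 9. Note that $1<\nu<d+1$. Put $N=N_*/\log^3N_*$ and $T=N^{d+1}$. For large $N_*$, Theorem 6 applies with $\mu=\nu$ and with $\eta$ small in terms of $A$. On its event both horizons are at least $T$, and $L\asymp(1+t)^{-\beta}$ on $[0,T]$. In particular $L(T)=\tilde\Theta(N_*^{-2s})$. Since $L$ decreases, this proves the upper bound in (ii) for all $t$, and the lower bound for $t\le T$.

By Lemma 10(b) and $\alpha^2\ge N_*^{d+3-2s}$,
$$D(t)^2\le\frac{C\,t\,L(T)}{\alpha^2}=\tilde O\big(t/N_*^{d+3}\big)\qquad(t\ge T). \tag{16}$$
If $N_*=m^{1/d}$, Lemma 9 gives the lower bound in (ii) for all $t\ge T$. Otherwise $\alpha=N_*^\nu$. For $t\le N_*^{d+3}$, (16) then gives $W=\tilde O(N_*^\nu)$, and Lemma 10(d) gives the lower bound. This proves (ii).

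By (ii), $L(t)\ge L(T)/\log^CN_*$ on $[T,N_*^{d+3}]$. By (9), $L_{\rm pred}(t)/L_{\rm pred}(T)\le C(T/t)^\beta$. Hence $L/L_{\rm pred}$ exceeds $A$ at a time $\tilde O(T)$, which bounds $H_L$. If $R\ge R_{\rm pred}/A$ throughout $[T,t]$ with $t\le N_*^{d+3}$, integration gives
$$\log^{-C}N_*\le\frac{L(t)}{L(T)}\le C\Big(\frac Tt\Big)^{\beta/A}.$$
This forces $t=\tilde O(T)$, which bounds $H_R$. □

*Proof of Corollary 2.* For $\alpha=\sqrt m$, the condition $\alpha\ge m^{\nu/d}$ is equivalent to $s\ge3/2$. So $N_*=m^{1/d}$, and the scaling law is Theorem 1(ii). It gives $L(H)=\tilde O(m^{-2s/d})$. Lemma 9 bounds both the infimum and $L(\infty)$ below by $c(m\log^2m)^{-2s/d}$. Thus $\log(L(H)/L(\infty))=O(\log\log m)$, while $\log(L(0)/L(\infty))\asymp\log m$. □

*Proof of Theorem 4.* (i) The ratio $L/L_{\rm pred}$ follows from Theorem 1(ii) and (9). The kernel of $G_t$ is $\frac1m\sum_ib_i^2\,\Xi_{\omega_i}$, where
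$$\Xi_\omega(x,x')=\sigma(\omega\cdot x)\sigma(\omega\cdot x')+(x\cdot x')\,\mathbf 1\{\omega\cdot x>0,\ \omega\cdot x'>0\}.$$
The map $\omega\mapsto\Xi_\omega$ is bounded and $\frac12$-Hölder into $L^2(\mathbb S\times\mathbb S)$. Also $|\omega_i(t)-\omega_i(0)|\le2v_i$ and $|b_i^2-1|\le2v_i+v_i^2$. Therefore
$$\|G_t-G_0\|_F\le\frac Cm\sum_i(v_i^{1/2}+v_i^2)\le C(D^{1/2}+D^2).$$
Moreover $\|G_0\|_F\ge\langle1,G_01\rangle=2\sigma_0^2$. The function $D$ is non-decreasing, and (16) gives $D(N_*^{d+2})=\tilde O(N_*^{-1/2})$.

(ii) In this part constants may depend on $\alpha$. Suppose the inequality fails at some $t\ge2$. Then $L(\tau)\le Ct^{\beta-\beta'}(1+\tau)^{-\beta}$ on $[0,t]$. By Lemma 10(b), $W\le Ct^{1-\beta'}$. By Lemma 10(d),
$$Ct^{-\beta'}\ge L(t)\ge c\big(t^{1-\beta'}\sqrt{\log t}\big)^{-2s/\nu}.$$
Since $\beta'>\beta^\dagger=2s/(\nu+2s)$, we have $\beta'>(1-\beta')\,2s/\nu$. So $t$ is bounded by a constant. □

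*Proof of Theorem 5.* Fix $e\in\mathbb S$. Put $k=s+d/2+1$, which is not an even integer, and $\mu=\nu+\frac12$. With $h_\ell$ from (F1), define
$$y^\sharp(x)=\sum_{\ell\text{ even}}\frac{h_\ell}{\sigma_\ell}Z_\ell(e\cdot x),\qquad\text{so that}\qquad Sy^\sharp(\omega)=|e\cdot\omega|^k.$$
Let $y$ be the target (2) with random signs and $c_\ell=|h_\ell/\sigma_\ell|\asymp(1+\ell)^{-s-d/2}$. Both targets have energy $c_\ell^2n_\ell$ in each even degree, so their rate measures coincide. Theorem 1 gives $H_L(y)$.

**Localisation.** We claim that
$$|\Delta_MSy^\sharp(\omega)|\le CM^{-k}\big(1+M|e\cdot\omega|\big)^{-2}. \tag{17}$$
Put $u=e\cdot\omega$ and $j=\lceil k\rceil+2$. We may assume $M\ge2j$. If $|u|\le1/M$, integrate the bound $|e\cdot x|^k\le(M^{-1}+\operatorname{dist}(\omega,x))^k$ against the kernel of $\Delta_M$, using (F2).

If $|u|>1/M$, subtract from $|e\cdot x|^k$ its Taylor polynomial of degree $j-1$ in the variable $e\cdot x$ at $u$. The block $\Delta_M$ annihilates this polynomial. The remainder is at most $C|u|^{k-j}|e\cdot x-u|^j$. This is Taylor's theorem when $|e\cdot x-u|\le|u|/2$, and holds term by term otherwise. Since $|e\cdot x-u|\le\operatorname{dist}(\omega,x)$, (F2) bounds the integral by $C|u|^{k-j}M^{-j}$. This proves (17).

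**Lower bound.** Since $-k=\mu-d-3$, the target $y^\sharp$ has type $(s,\mu)$, and $1<\mu<d+1$. Apply Theorem 6 with $N=\alpha^{1/\mu}/\log^3\alpha$.

**Upper bound.** Let $l=\log\alpha$. Choose $M$ with $M^\mu\asymp\alpha l^5$, and set $\zeta=l^3/M$. Let $t=C_1M^{d+1}$, with $C_1$ large enough that $AL_{\rm pred}(t)\le\frac14\|\Delta_My^\sharp\|^2$. Suppose $H_L>t$. Lemma 10(c), (17) and $k-2s=\mu-1$ give
$$\frac1m\sum_i\frac{b_i^2}{(1+M|e\cdot\omega_i|)^2}\ge\frac{cM^{\mu-1}}{\alpha}\ge\frac{c\,l^5}{M}. \tag{18}$$
By Lemma 10(b), $D^2\le CM^{d+1-2s}/\alpha^2=CM^{2\mu-3}/\alpha^2\le Cl^{10}/M^3$.

Neurons with $v_i>\zeta$ have $b_i\le2v_i/\zeta$. They contribute at most $4D^2/\zeta^2\le Cl^4/M$ to (18). The others have $b_i\le2$ and $|\omega_i(t)-\omega_i(0)|\le2\zeta$. They contribute at most
$$\frac4m\sum_i\big(1+M(|e\cdot\omega_i(0)|-2\zeta)_+\big)^{-2}.$$
This quantity depends only on the initialisation. Its mean is $O(\zeta)$, because $e\cdot\omega$ has a bounded density. By Markov's inequality it is at most $l^4/M$ with probability $1-O(1/l)$. On that event (18) reads $cl^5\le Cl^4$, which is false for large $\alpha$. Hence $H_L(y^\sharp)\le t=\tilde O(\alpha^{(d+1)/\mu})$. □

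## D THE BOUNDARY OF EACH CLAIM

The results concern two layers, squared error, uniform inputs on the sphere and gradient flow on the population loss. They do not cover finite samples, discrete steps or transformers, so the agreement with the experiments of Anonymous (2027) is qualitative. The dimension is fixed, and the powers of the logarithms are not optimised. Proposition 3 bounds the horizon from below only. Theorem 4(ii) caps the exponent under $\mu$P at $\beta^\dagger$ but does not show that training attains it. Theorem 5 concerns the level horizon and the rate measure of the infinite-width operator.
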